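\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\brank}{\texttt{BRANK}}
\newcommand{\rselect}{\texttt{RSELECT}}

\title{Batched Ranking with Adversarial Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ranking with adversarial comparisons, a comparison is correct when the values of the two items differ by more than $1$, and is otherwise decided by an adaptive adversary. We study how many comparisons are needed when they must be requested in $r$ parallel batches. The best previous algorithm ranks $n$ items using $r\,n^{1+O(1/r)}$ comparisons, with an error that grows linearly in $r$. We give a randomized polynomial-time algorithm that has error $3$ for every $r$. It uses $\widetilde O(n^{1+1/r})$ comparisons for a full ranking, and $\widetilde O(n^{1+1/(2^r-1)})$ comparisons for the top $k$ items or the $k$-th item. More generally, we determine the worst-case cost of dividing the items into any number of ordered tiers, up to poly-logarithmic factors. The matching lower bound holds however large an error is allowed. We also show that the $k$-th item can be selected with error $3$, with high probability, from $O(n)$ comparisons in $O(\log\log n)$ batches. The previous bound was $O(n\log n)$, even with no limit on the batches.
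\end{abstract}

\section{Introduction}

Learning a ranking from pairwise comparisons is a basic task in preference learning, crowdsourcing and model selection. In these applications, comparisons between items of similar quality cannot be trusted. A human rater may settle a close call by a systematic bias, which no amount of repetition removes. A statistical test between two hypotheses comes with a guarantee only when one is clearly better. The model of \emph{adversarial comparisons} \cite{AFHN,AFJOS} captures this by assuming nothing about close pairs. It has been used to design algorithms for density estimation \cite{AFJOS} and locally private hypothesis selection \cite{GKKNWZ}.

Adaptivity is often scarce in the same applications. Each round of a crowdsourcing task or of a private protocol takes a long time, although a round can contain many comparisons. One would therefore like to request the comparisons in a few \emph{batches}.

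These two constraints work against each other. With reliable comparisons, about $n^{1+1/r}$ comparisons are necessary and sufficient to rank $n$ items in $r$ batches \cite{Pippenger,AlonAzar}. Algorithms that achieve this rely on long chains of transitive inferences or on random pivots. Against an adversary, each link of a chain may add to the error, and a pivot may be declared the loser of every comparison, which reveals nothing. Trevisan \cite{Trevisan} used sorting networks to obtain $r\,n^{1+O(1/r)}$ comparisons with error $2r$. This left open the correct exponent, and whether the error has to grow with $r$. The exponent was also open for selecting an item of a given rank, except for the maximum \cite{GKKNWZ}.

We settle these questions with one algorithm, \brank, and a nearly matching lower bound. A second algorithm, \rselect, removes the logarithmic factor from the best known bound for selection.

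\subsection{Preliminaries}

There is a set $V$ of $n\ge2$ items, with unknown real values $\mu(v)$ that are fixed in advance. When $u$ and $v$ are compared, one of them \emph{beats} the other. If $\mu(u)>\mu(v)+1$ then $u$ beats $v$. If $|\mu(u)-\mu(v)|\le1$ then an adversary picks the winner. By convention, no item beats itself.

The algorithm is given a nonempty set $R\subseteq\{1,\dots,n-1\}$ of at most $q$ \emph{boundaries}, where $q\le n-1$. It outputs an ordering $v_1,\dots,v_n$ of $V$, from worst to best. The ordering has \emph{error $\tau$ on $R$} if
\[
\mu(v_i)\le\mu(v_j)+\tau\qquad\text{whenever } i\le k<j \text{ for some } k\in R .
\]
Thus $R$ divides the items into tiers of prescribed sizes, and the order inside a tier does not matter. Taking all $n-1$ boundaries gives \emph{full ranking}, and taking one gives the \emph{top-$k$} problem. In \emph{selection}, the goal is an item whose value is within $\tau$ of the $k$-th smallest value $t$. The item $v_k$ qualifies if the ordering has error $\tau$ on $\{k-1,k\}$, because some item in positions $k,\dots,n$ has value at most $t$ and some item in positions $1,\dots,k$ has value at least $t$. Error below $2$ cannot be guaranteed in general, even by comparing all pairs \cite{AFHN}.

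We use the following observation throughout:
\begin{equation}\label{eq:mono}
\text{if $\mu(x)>\mu(y)+2$ and $y$ beats $p$, then $x$ beats $p$.}
\end{equation}
Indeed, $\mu(p)\le\mu(y)+1<\mu(x)-1$. Since $x$ also beats $y$, comparing all pairs and ordering by the number of wins gives a full ranking with error $2$ \cite{AFHN}. We call this a \emph{round robin}.

\subsection{Batched Algorithms}

In each batch the algorithm submits a set of pairs and then receives all the answers. The set may depend on earlier answers and on random coins. The adversary is \emph{adaptive}: it knows the values, the algorithm and the history, and it sees the entire current batch before answering. It does not see future coins. Our bounds on batches and comparisons hold on every run. The notation $\widetilde O,\widetilde\Omega$ hides powers of $\log n$.

\subsection{Results and Techniques}

\begin{table}[t]
\centering\small
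{\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Task & Prior work \cite{Trevisan} & Upper bound & Lower bound\\
 & & (error $3$) & (any error)\\
\hline
Full ranking, $r$ batches & $r\,n^{1+O(1/r)}$, error $2r$ & $\widetilde O(n^{1+1/r})$ & $\Omega(n^{1+1/r})$ \cite{AlonAzar}\\
\hline
Selection, $r$ batches & $r\,n^{1+O(1/r)}$, error $O(1)$ & $\widetilde O(n^{1+1/(2^r-1)})$ & $\widetilde\Omega(n^{1+1/(2^r-1)})$\\
\hline
$q$ boundaries, $r$ batches & as for full ranking & $\widetilde O(n\,d(n,q,r))$ & $\widetilde\Omega(n\,d(n,q,r))$\\
\hline
Selection, no batch limit & $O(n\log n)$, error $4$ & $O(n)$ & $\Omega(n)$\\
\hline
\end{tabular}}
\caption{Numbers of comparisons, for $r\le\log_2 n$.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists our bounds. The number of comparisons needed per item turns out to be
\begin{equation}\label{eq:d}
d(n,q,r)=\min_{1\le j\le r}\Big(n\,q^{\,2^{r-j}-1}\Big)^{\frac{1}{(j+1)2^{r-j}-1}} .
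\end{equation}
This equals $n^{1/(2^r-1)}$ when $q=1$, and $n^{1/r}$ when $q\ge n^{1-1/r}$. For two batches it is $\min\{(nq)^{1/3},n^{1/2}\}$.

\begin{theorem}\label{thm:main}
Let $1\le r\le\log_2n$ and $\delta\in(0,1)$. For any set $R$ of at most $q$ boundaries, there is a polynomial-time algorithm that uses at most $r$ batches and
\[
O\big(r\,n\,d(n,q,r)\,\log^2 n\,\log(n/\delta)\big)
\]
comparisons, and has error $3$ on $R$ with probability at least $1-\delta$.
\end{theorem}

In particular, the adversary does not change the exponent of full ranking for any number of batches. Randomization is essential, since deterministic full ranking with error $3$ takes $\Omega(n^{5/4})$ comparisons even sequentially \cite{AFHN}. The theorem also applies when comparisons with gap above $1$ are only correct independently with probability $2/3$: repeat each one $O(\log(n/\delta))$ times in its batch and take the majority.

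The algorithm compares all items with a random seed set, and also along the edges of a random graph. If the seeds fail to separate two items whose values differ by more than $3$, then some interval of length more than $1$ between them contains few items. The comparisons across this interval are all correct, so they form an almost one-directional cut in the graph. The adversary can create many false cuts of this kind. Our main technical step shows that all such cuts, true or false, are so close to nested that each rank has few candidate items. This replaces the use of transitivity. Splitting the items exactly requires further comparisons, but these can share a batch with the next stage, so no batch is lost.

Next, we remove the logarithmic factors for selection.

\begin{theorem}\label{thm:select}
For any constant $c>0$ and any $k$, there is an algorithm that selects the $k$-th item with error $3$ and probability at least $1-n^{-c}$, using $O(n)$ comparisons in $O(\log\log n)$ batches.
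\end{theorem}

A linear bound with this error and confidence was known for the maximum \cite{AFHN}. Our algorithm discards items by a majority vote over random small groups, and keeps a sample for the case in which the vote is unreliable.

Finally, we prove that the trade-off in Theorem~\ref{thm:main} is the right one for all $q$ and $r$.

\begin{theorem}\label{thm:lb}
For all $n,q,r$ and all $\tau\ge0$, there is a set $R$ of at most $q$ boundaries such that any $r$-batch algorithm with error $\tau$ on $R$ and success probability $2/3$ needs $\Omega\big(n\,d(n,q,r)/r^4\big)$ comparisons. For $q=1$ we may take $R=\{n-1\}$.
\end{theorem}

The case $R=\{n-1\}$ is maximum selection. By padding with items known to be far better than the rest, and reversing the order if necessary, the bound extends to top-$k$ and selection for every $k$. Hence $\Omega(\log\log n)$ batches are necessary in Theorem~\ref{thm:select}. With reliable comparisons, a constant number of batches would suffice \cite{Reischuk}.

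\section{Related Work}

Ajtai, Feldman, Hassidim and Nelson \cite{AFHN} introduced the model and gave nearly tight bounds for deterministic sequential algorithms. Their randomized algorithm for the maximum uses a dichotomy that we also use: either many values lie in a certain interval and a sample finds one, or few do and random comparisons avoid them. Acharya et al.\ \cite{AFJOS} found the maximum with error $2$ from $O(n\log(1/\delta))$ comparisons, and analyzed quicksort against a non-adaptive adversary. Gopi et al.\ \cite{GKKNWZ} studied the maximum in $r$ batches and gave upper and lower bounds with exponent $1+1/(2^r-1)$. The work closest to ours is that of Trevisan \cite{Trevisan}, whose bounds appear in Table~\ref{tab:results}.

Batched algorithms for reliable comparisons go back to Valiant \cite{Valiant}. Pippenger \cite{Pippenger} showed that, after comparing along an expander and taking the transitive closure, few candidates remain for each rank. Lemmas~\ref{lem:merge}--\ref{lem:window} give a substitute for this fact when transitivity fails. Comparing all items with a random sample is a classical device in selection and sorting \cite{FR,Reischuk}, and Agarwal, Ghuge and Nagarajan \cite{AGN} use such seed sets for batched dueling bandits. Our lower bound joins a random-permutation argument, in the style of \cite{BMP}, with a randomized form of Valiant's independent-set adversary.

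Limited adaptivity has also been studied under independent random noise, for top-$k$ problems \cite{BMW,AAAK,BMP} and for ranking bandit arms into tiers \cite{KZ}. In those models repetition makes a comparison reliable, which is not so in ours.

\section{An Algorithm for Batched Ranking}\label{sec:alg}

This section describes \brank. Write $d=d(n,q,r)$ and define
\begin{equation}\label{eq:rho}
\rho_0=1,\qquad \rho_i=d\,\rho_{i-1}\max\{1,\rho_{i-1}/q\}.
\end{equation}
After batch $i$, each boundary will have $O(n/\rho_i)$ candidate items.

\begin{lemma}\label{lem:rho}
We have $\rho_r=n$.
\end{lemma}
\begin{proof}
Each step applies the larger of the increasing maps $\rho\mapsto d\rho$ and $\rho\mapsto d\rho^2/q$. Applying the first $j$ times and then the second $r-j$ times gives $d^{(j+1)2^{r-j}-1}/q^{2^{r-j}-1}$, which is therefore at most $\rho_r$. Equality holds for some $j\ge1$, because the sequence is nondecreasing and the first map is the larger one exactly when $\rho\le q$. By \eqref{eq:d}, the largest of these $r$ quantities is $n$.
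\end{proof}

Let $h=\lceil\log_2n\rceil$, $\lambda=\lceil\ln(4n^5/\delta)\rceil$ and $\kappa=2700h^2$. The \emph{last} batch is the first $i\ge1$ with $n/\rho_i<\kappa\lambda$. By Lemma~\ref{lem:rho}, this $i$ is at most $r$. Each earlier batch $i$, and the planning that follows it, uses the parameters
\[
w=\Big\lfloor\frac{n}{\kappa\rho_i}\Big\rfloor,\qquad p=\frac\lambda w,\qquad W=70hw,\qquad E=300h^2w,\qquad\Delta=3E,\qquad\Gamma=9E .
\]
Note that $p\le1$ and $\Gamma=\kappa w\le n/\rho_i$.

\subsection{Seeds and Random Comparisons}

The algorithm maintains an ordered partition of $V$, so each \emph{part} occupies a known range of positions. A part is \emph{open} if it occupies both $k$ and $k+1$ for some $k\in R$. To \emph{split} a part by a function is to replace it by the level sets of that function, in increasing order.

Each batch after the first has two jobs. It finishes a split planned earlier, by comparing each open part with a list of \emph{pivots}. It also starts work on the parts that this split will create. Those parts are not yet known, so the work is done on overlapping sets called \emph{windows}, chosen so that each new open part lies in one of them. Algorithm~\ref{alg:brank} gives the details. If a step cannot be carried out, or would exceed the budget of Theorem~\ref{thm:main}, the algorithm stops with an arbitrary output.

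\begin{algorithm}[t]
\caption{\brank\ (\textsc{Batched Ranking})}
\label{alg:brank}
\begin{algorithmic}[1]
\State start with $V$ as the only part and the only window
\For{$i=1,2,\dots$}
\If{$i>1$} request all comparisons between each open part and its pivots \EndIf
\For{each window $Z$}
\If{batch $i$ is the last} request all pairs in $Z$
\Else
\State put each item of $Z$ in a seed set $S_Z$ independently with probability $p$
\State put each pair in $Z$ in a graph $G_Z$ independently with probability $p$
\State request all pairs in $S_Z\times Z$ and all edges of $G_Z$
\EndIf
\EndFor
\State submit the requests as batch $i$
\If{$i>1$} split each open part by its key $f$ \label{ln:key}\EndIf
\State assign each open part to a window $Z$ that contains it \label{ln:assign}
\If{batch $i$ is the last}
\State split each open part by round robin, and \Return an ordering that refines the partition \label{ln:rr}
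\EndIf
\State split each open part by the number of wins against $S_Z$; the pieces inherit $Z$ \label{ln:seed}
\State for each open part, compute pivots and new windows (Section~\ref{sec:plan}); drop the old windows \label{ln:plan}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Planning the Next Batch}\label{sec:plan}

Fix an open part $B$ in line~\ref{ln:plan}, with window $Z$ and size $b=|B|$. Planning uses only the answers on $G_Z$. Write $u\prec v$ if $uv$ is an edge of $G_Z$ on which $v$ beat $u$. For $A\subseteq Z$, call a function $g:A\to[0,1]$ \emph{upward stable} if
\[
\sum_{v\in A:\,u\prec v}\big(g(u)-g(v)\big)_+\le4\lambda\qquad\text{for every }u\in A .
\]
For the indicator of a set, this says that each member lost to at most $4\lambda$ non-members. Define \emph{downward stable} in the same way with $v\prec u$. We write $g(A)=\sum_{v\in A}g(v)$.

\paragraph{Candidate cuts.} For each $\ell\in\{0,\dots,b\}$, let $\cP_\ell$ be the polytope of pairs $(g^-,g^+)$ of functions from $B$ to $[0,1]$ such that $g^-$ is downward stable, $g^+$ is upward stable, and
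\[
g^-+g^+\le1\ \text{ pointwise},\qquad g^-(B)=\ell,\qquad g^-(B)+g^+(B)\ge b-w .
\]
We \emph{prune} $\cP_\ell$ as follows. While some coordinate $g^-(v)$ or $g^+(v)$ has a maximum over $\cP_\ell$ strictly between $0$ and $1$, add the constraint that this coordinate is $0$. This happens at most $2b$ times, and each test is a linear program of polynomial size. Pruning never removes a $0/1$ point. From now on $\cP_\ell$ denotes the pruned polytope, which may be empty. Define
\begin{align*}
\cL_\ell&=\{v: g^-(v)=1\text{ at some point of }\cP_\ell\},&\lo(v)&=\min\{\ell:v\in\cL_\ell\},\\
\cH_\ell&=\{v: g^+(v)=1\text{ at some point of }\cP_\ell\},&\hi(v)&=\max\{\ell:v\in\cH_\ell\},
\end{align*}
with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. At every point of $\cP_\ell$, the function $g^-$ vanishes outside $\cL_\ell$ and $g^+$ vanishes outside $\cH_\ell$.

\paragraph{Pivots and keys.} For $j=0,\dots,\lfloor b/\Delta\rfloor-1$, choose a pivot $p_j\in B$ with
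\begin{equation}\label{eq:pivot}
\lo(p_j)>j\Delta\qquad\text{and}\qquad\hi(p_j)<(j+1)\Delta .
\end{equation}
The next batch reveals $\sigma(v)$, the number of indices $j$ for which $v$ beats $p_j$. Put $\alpha(v)=\lfloor\lo(v)/\Delta\rfloor$ and $\beta(v)=\lfloor\hi(v)/\Delta\rfloor+1$. Each item gets an interval $I(v)$ now, and a key $f(v)\in I(v)$ once $\sigma(v)$ is known.
\begin{itemize}
\item If $\alpha(v)\le\beta(v)$, then $I(v)=[\alpha(v),\beta(v)]$, and $f(v)$ is the point of $I(v)$ nearest to $\sigma(v)$.
\item Otherwise $v$ is \emph{free}. We fix a non-integer $f(v)$ with $\beta(v)<f(v)<\alpha(v)$, different for different free items, and set $I(v)=\{f(v)\}$.
\end{itemize}

\paragraph{Windows.} Divide the positions of $B$ into $\lceil b/\Gamma\rceil$ stretches of at most $\Gamma$ consecutive positions. Each stretch that meets $R$ gets a window. Suppose it runs from the $k_1$-th to the $k_2$-th position of $B$. Let $z_1$ be the $k_1$-th smallest left endpoint of the intervals $I(v)$, and let $z_2$ be the $k_2$-th smallest right endpoint. The window is $\{v\in B:I(v)\cap[z_1,z_2]\neq\emptyset\}$. There are at most $q$ new windows over all parts.

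\section{Analysis of the Ranking Algorithm}

Call $(x,y)$ a \emph{far pair} if $\mu(x)>\mu(y)+3$. A far pair divides $V$ into
\[
L=\{v:\mu(v)\le\mu(y)+1\},\qquad H=\{v:\mu(v)\ge\mu(x)-1\},\qquad M=V\setminus(L\cup H).
\]
We have $y\in L$ and $x\in H$. Whatever the adversary does, $x$ beats every item outside $H$, $y$ loses to every item outside $L$, and every item of $H$ beats every item of $L$.

The \emph{good event} is that the following hold for every window $Z$ of every batch before the last.
\begin{enumerate}
\item[(G1)] For every far pair with $|M\cap Z|>w$, the seed set $S_Z$ meets $M$.
\item[(G2)] For every far pair with $|M\cap Z|\le w$, each vertex of $G_Z$ has at most $4\lambda$ neighbors in $M$.
\item[(G3)] Any two disjoint subsets of $Z$ of size $W$ are joined by at least $35h\lambda W$ edges of $G_Z$.
\item[(G4)] The size of $S_Z$ and all degrees in $G_Z$ are at most $2p|Z|+2\lambda$.
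\end{enumerate}

\begin{lemma}\label{lem:good}
The good event has probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Condition on the history before a batch, which fixes its windows. For one window, (G1) fails with probability at most $n^2(1-p)^w\le n^2e^{-\lambda}$. A binomial variable $X$ has $\E[2^X]\le e^{\E X}$, so $\Pr(X\ge2\E X+2\lambda)\le e^{-\lambda}$. Thus (G2) and (G4) fail with probability at most $n^3e^{-\lambda}$ and $(n+1)e^{-\lambda}$. In (G3) the expected number of edges is $pW^2=70h\lambda W$, so a Chernoff bound gives failure probability at most $n^{2W}e^{-70h\lambda W/8}\le e^{-\lambda}$. The sum is at most $4n^3e^{-\lambda}$, and there are at most $rq\le n^2$ windows.
\end{proof}

We assume the good event for the rest of the section. All remaining arguments are deterministic, so it does no harm that the adversary influences the parts after seeing $S_Z$ and $G_Z$.

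\subsection{The Windows Are Small}

Our first lemma says that a union of stable sets, however many there are, is not much larger than the largest of them.

\begin{lemma}\label{lem:merge}
Let $\mathcal F$ be a family of upward stable functions on $A\subseteq Z$. Suppose that each $g\in\mathcal F$ has $|\{g\ge3/4\}|\le s$, where $s\ge0$. Then at most $s+hW$ items $v$ have $g(v)=1$ for some $g\in\mathcal F$. The same holds for downward stable functions.
\end{lemma}
\begin{proof}
The pointwise maximum $g$ of upward stable functions $g_1,g_2$ is upward stable. Indeed, if $g(u)=g_1(u)$, then $(g(u)-g(v))_+\le(g_1(u)-g_1(v))_+$ for all $v$. Let $\eta=1/(4h)$. We claim that for every $\theta$,
\begin{equation}\label{eq:merge}
|\{g\ge\theta+\eta\}|\le\max\big\{|\{g_1\ge\theta\}|,\ |\{g_2\ge\theta\}|\big\}+W .
\end{equation}
Consider the disjoint sets $A_1=\{g_1\ge\theta+\eta,\ g_2<\theta\}$ and $A_2=\{g_2\ge\theta+\eta,\ g_1<\theta\}$. Suppose that both have at least $W$ items, and keep exactly $W$ from each. By stability of $g_1$, an item of $A_1$ lost on at most $4\lambda/\eta=16h\lambda$ edges to $A_2$. Stability of $g_2$ gives the same bound for an item of $A_2$. Every edge has a loser, so at most $32h\lambda W$ edges join the two sets, contradicting (G3). So one set, say $A_2$, has fewer than $W$ items. Now \eqref{eq:merge} follows from $\{g\ge\theta+\eta\}\subseteq\{g_1\ge\theta\}\cup A_2$.

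For each item counted in the lemma, choose a function in $\mathcal F$ that equals $1$ there. Place these at most $n$ functions, with repetitions, at the leaves of a complete binary tree of height $h$. Label each internal node by the maximum of its children. By \eqref{eq:merge} and induction, a function $g$ at height $i$ has $|\{g\ge3/4+i\eta\}|\le s+iW$. At the root this is the required bound. The downward case is symmetric.
\end{proof}

In the next three lemmas, $B$ is an open part in line~\ref{ln:plan}.

\begin{lemma}\label{lem:count}
If $\cP_\ell\ne\emptyset$, then $|\cL_\ell\cup\cH_\ell|\ge b-w$. Moreover,
\[
|\{\lo\le z\}|\le z+E\quad\text{for }z\ge0,\qquad\qquad|\{\hi\ge z\}|\le b-z+E\quad\text{for }z\le b .
\]
\end{lemma}
\begin{proof}
Fix $\ell$ with $\cP_\ell\neq\emptyset$, and write $\cL=\cL_\ell$, $\cH=\cH_\ell$ and $Y=\cL\cap\cH$. At any point of $\cP_\ell$, the nonnegative function $1-g^--g^+$ has sum at most $w$. Hence
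\[
|B\setminus(\cL\cup\cH)|\le w,\qquad g^-(\cL\setminus\cH)\ge|\cL\setminus\cH|-w,\qquad g^+(\cH\setminus\cL)\ge|\cH\setminus\cL|-w .
\]
This proves the first statement. Since $g^-(B)=\ell$ and $g^+(B)\le b-\ell$, it also gives
\[
g^-(Y)\le s^-:=\ell-|\cL\setminus\cH|+w,\qquad g^+(Y)\le s^+:=b-\ell-|\cH\setminus\cL|+w .
\]
Here $s^-,s^+\ge0$ and $s^-+s^+\le|Y|+3w$.

Restricting a function preserves stability. The restriction of any $g^-$ to $Y$ is at least $3/4$ on at most $\frac43s^-$ items, and each item of $Y$ has $g^-(v)=1$ at some point of $\cP_\ell$. So Lemma~\ref{lem:merge} gives $|Y|\le\frac43s^-+hW$. Likewise $|Y|\le\frac43s^++hW$. Adding these yields $2|Y|\le\frac43|Y|+4w+2hW$, that is, $|Y|\le6w+3hW$. Together with $s^-,s^+\ge0$, this shows
\[
|\cL_\ell|\le\ell+7w+3hW,\qquad|\cH_\ell|\le b-\ell+7w+3hW .
\]

Now apply Lemma~\ref{lem:merge} on $B$, to the functions $g^-$ from all $\cP_\ell$ with $\ell\le z$. Each has support of size at most $z+7w+3hW$. Therefore $|\{\lo\le z\}|\le z+7w+4hW\le z+E$. The functions $g^+$ with $\ell\ge z$ give the other bound.
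\end{proof}

\begin{lemma}\label{lem:overlap}
Pivots satisfying \eqref{eq:pivot} exist, and every real number lies in at most $\Gamma$ of the intervals $I(v)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count}, at most $(j\Delta+E)+(b-(j+1)\Delta+E)=b-E$ items violate \eqref{eq:pivot}. So a pivot exists.

Fix a real number and let $t$ be its floor. The number lies in the interval of at most one free item. Any other item $v$ whose interval contains it has $\alpha(v)\le t\le\beta(v)$, so $\lo(v)<(t+1)\Delta$ and $\hi(v)\ge(t-1)\Delta$. If there are such items, let $\ell$ be the largest integer below $(t+1)\Delta$ with $\cP_\ell\neq\emptyset$. All these items lie in both $\{\lo\le\ell\}$ and $\{\hi\ge\ell-2\Delta\}$. The union of the two sets contains $\cL_\ell\cup\cH_\ell$. By Lemma~\ref{lem:count}, their intersection has size at most
\[
(\ell+E)+(b-\ell+2\Delta+E)-(b-w)=8E+w\le\Gamma-1 .\qedhere
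\]
\end{proof}

\begin{lemma}\label{lem:window}
Each window created for $B$ has at most $3\Gamma$ items, and their sizes sum to at most $6b$. When $B$ is split by $f$, every resulting open part lies in one of these windows.
\end{lemma}
\begin{proof}
Consider the window of a stretch from $k_1$ to $k_2$, and note that $z_1\le z_2$. Fewer than $k_2$ intervals end before $z_2$, and at most $\Gamma$ contain $z_2$. So fewer than $k_2+\Gamma$ intervals start at or before $z_2$. Similarly, at least $k_1-\Gamma$ intervals end before $z_1$. The size of the window is the difference of these counts, which is at most $3\Gamma$. The sizes sum to at most $\lceil b/\Gamma\rceil\min\{b,3\Gamma\}\le6b$.

An open part resulting from the split occupies a position in $R$. Say it is the $k$-th position of $B$, in the stretch from $k_1$ to $k_2$. All items of the part have the $k$-th smallest key. Since $f(v)\in I(v)$ for all $v$, this key lies between the $k$-th smallest left endpoint and the $k$-th smallest right endpoint. It therefore lies in $[z_1,z_2]$, and the part lies in the window.
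\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to show that the splits are safe and to count comparisons.

\begin{lemma}\label{lem:safe}
For a far pair $(x,y)$, no split places $x$ in an earlier part than $y$.
\end{lemma}
\begin{proof}
For lines~\ref{ln:rr} and~\ref{ln:seed} this follows from \eqref{eq:mono}. For line~\ref{ln:key}, suppose that $x,y\in B$, where $B$ was created by line~\ref{ln:seed} using the window $Z$. Then $x$ and $y$ beat equally many seeds. A seed in $M$ would lose to $x$ and beat $y$, so by \eqref{eq:mono} there is no such seed. By (G1), $|M\cap Z|\le w$.

An item of $H$ can lose only to items of $H\cup M$. So (G2) shows that the indicator of $H\cap B$ is upward stable. Likewise the indicator of $L\cap B$ is downward stable. These indicators form a $0/1$ point of $\cP_\ell$ for $\ell=|L\cap B|$, and this point survives pruning. Hence
\[
\lo\le\ell\ \text{ on }L\cap B,\qquad\qquad\hi\ge\ell\ \text{ on }H\cap B .
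\]

Let $j^*=\lfloor\ell/\Delta\rfloor$. For $j<j^*$ we have $\hi(p_j)<\ell$, so $p_j\notin H$ and $x$ beats $p_j$. For $j>j^*$ we have $\lo(p_j)>\ell$, so $p_j\notin L$ and $y$ loses to $p_j$. Thus $\sigma(x)\ge j^*$ and $\sigma(y)\le j^*+1$. Also $\sigma(y)\le\sigma(x)$ by \eqref{eq:mono}. The integer $t=\max\{j^*,\sigma(y)\}$ therefore satisfies
\[
\sigma(y)\le t\le\sigma(x)\qquad\text{and}\qquad\alpha(y)\le j^*\le t\le j^*+1\le\beta(x).
\]
Every item, free or not, has $\min\{\sigma(v),\beta(v)\}\le f(v)\le\max\{\sigma(v),\alpha(v)\}$. We conclude that $f(y)\le t\le f(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the good event. Lemmas~\ref{lem:overlap} and~\ref{lem:window} show that lines~\ref{ln:assign} and~\ref{ln:plan} can be carried out. Suppose that $x$ precedes $y$ in the output for a far pair $(x,y)$. By Lemma~\ref{lem:safe}, they end in the same part. That part was not open in line~\ref{ln:rr}, since the round robin would have separated them. So no boundary lies between them, and the output has error $3$ on $R$.

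Let $\Sigma_i$ be the sum of $|Z|^2$ over the windows of batch $i$. By Lemma~\ref{lem:window} and \eqref{eq:rho},
\[
\Sigma_i\le\frac{3n}{\rho_{i-1}}\cdot\min\Big\{6n,\frac{3qn}{\rho_{i-1}}\Big\}\le\frac{18\,n^2d}{\rho_i}.
\]
This also holds for $i=1$, where $\Sigma_1=n^2$. If batch $i$ is not the last, then $p\le2\kappa\lambda\rho_i/n$. By (G4), its seeds and graphs cost at most
\[
\sum_Z2|Z|\,(2p|Z|+2\lambda)\le4p\Sigma_i+24\lambda n=O(\kappa\lambda nd)
\]
comparisons. The open parts after batch $i$ are disjoint subsets of its windows, so their pivots cost at most $\sum_B|B|^2/\Delta\le p\Sigma_i$. If batch $i$ is the last, its windows cost at most $\Sigma_i\le18\kappa\lambda nd$. The total over at most $r$ batches is $O(r\kappa\lambda nd)$, as claimed. The running time is dominated by polynomially many linear programs. Lemma~\ref{lem:good} completes the proof.
\end{proof}

\section{A Recursive Algorithm for Selection}

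We now describe \rselect\ and prove Theorem~\ref{thm:select}. Constants in this section may depend on $c$. We assume that $n$ is large, since otherwise a round robin suffices.

We use the following result of Azar and Pippenger \cite{AP}, which builds on \cite{AKSS}: with reliable comparisons, the item of any given rank among $g$ items can be found deterministically in $O(\log\log g)$ batches of $O(g/\log\log g)$ comparisons each. The next lemma adapts it to our model.

\begin{lemma}\label{lem:group}
Given a group of $g$ items and integers $a,a'\ge0$ with $a+a'\le g$, we can mark $a$ items \emph{low} and $a'$ other items \emph{high}, using $O(g)$ comparisons in $O(\log\log g)$ batches, with the following guarantee. Suppose that the group is partitioned into $X$ and $X'$, where every value in $X'$ exceeds every value in $X$ by more than $1$. If $|X|\ge a$ then all low items are in $X$. If $|X'|\ge a'$ then all high items are in $X'$.
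\end{lemma}
\begin{proof}
Run the algorithm of \cite{AP} for ranks $a$ and $g-a'+1$, omitting a rank that is out of range. Maintain one partial order, and process the answers of each batch one at a time. If a pair is already ordered, pass that outcome to the algorithm. Otherwise pass the actual answer, add it to the partial order, and take the transitive closure.

The run is a correct run on every linear extension of the final partial order. So a returned item has the same rank in all extensions, and hence is comparable to every other item. It follows that the first $a$ items and the last $a'$ items form the same two sets in all extensions. We mark these sets. No item of $X$ beats an item of $X'$, so some extension places $X$ before $X'$.
\end{proof}

The algorithm passes through \emph{levels} $(S,k)$, starting with $V$ and the given rank. A level is final if $|S|\le\sqrt n$ or $k\notin[1,|S|]$. At any other level, let $m=|S|$ and $J=\lceil20(c+2)\rceil$, and do the following.
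\begin{enumerate}
\item Store a uniformly random set $F\subseteq S$ of size $\lceil\sqrt m\rceil$, together with the indices
\[
i^-=\big\lfloor(k/m-m^{-1/5}/2)\,|F|\big\rfloor,\qquad i^+=\big\lceil(k/m+m^{-1/5}/2)\,|F|\big\rceil .
\]
\item Make $2J+1$ independent trials in parallel. In each, partition $S$ at random into groups of sizes between $\lfloor m^{1/10}\rfloor$ and $2\lfloor m^{1/10}\rfloor$. Apply Lemma~\ref{lem:group} to each group. For a group of size $g$, use
\[
a=\big\lfloor(k/m-m^{-1/25})_+\,g\big\rfloor,\qquad a'=\big\lfloor(1-k/m-m^{-1/25})_+\,g\big\rfloor .
\]
\item Let $S^-$ be the items marked low in at least $J+1$ trials, and $S^+$ the items marked high in at least $J+1$ trials. The next level is $(S\setminus(S^-\cup S^+),\ k-|S^-|)$.
\end{enumerate}
At the end, order the union of all stored sets and the final set by one round robin. For a subset $A$ of this union, let $\pos(A,i)$ be the position of the $i$-th member of $A$ in this order. Set $\pos(A,i)=-\infty$ if $i<1$, and $\pos(A,i)=\infty$ if $i>|A|$. The \emph{result} of the final level is $\pos(S,k)$. The result of any other level is the median of $\pos(F,i^-)$, $\pos(F,i^+)$ and the result of the next level. The algorithm outputs the item whose position is the result of the first level.

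\subsection{The Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
An item that reaches the next level was unmarked in some trial. Each group has at most $2m^{-1/25}g+2$ unmarked items, so the next level has $O(m^{24/25})\le m^{0.97}$ items. Thus there are $O(1)$ levels, each using $O(n)$ comparisons and $O(\log\log n)$ batches. The round robin involves $O(\sqrt n)$ items and costs $O(n)$.

Let $t$ be the target value in the original instance. Call a position \emph{safe} if it is $-\infty$, or if some item of value at most $t+1$ lies at or after it in the round robin order. If $A$ has at least $i$ items of value at most $t+1$, then $\pos(A,i)$ is safe. The median of three positions is safe whenever two of them are.

We claim that, except with probability $O(n^{-c-1})$, the following holds at every level: \emph{if $S$ has at least $k$ items of value at most $t$, then the result is safe.} This is immediate for the final level, and we proceed backwards. All probability bounds for a level are conditional on the history before it. By Hoeffding's inequality for sampling without replacement, $F$ has at least $i^-$ items of value at most $t$, except with probability $\exp(-\Omega(m^{1/10}))$. So $\pos(F,i^-)$ is safe. We find a second safe position in one of two ways.

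\paragraph{Case 1: at least $k+m^{4/5}$ items of $S$ have value at most $t+1$.} By the same bound, $F$ has at least $i^+$ such items. So $\pos(F,i^+)$ is safe.

\paragraph{Case 2: fewer do.} Then fewer than $m^{4/5}$ items of $S$ have values in $(t,t+1]$, and more than $m-k-m^{4/5}$ have values above $t+1$. Fix $v\in S$ with $\mu(v)\le t$, and consider its group in one trial. The group contains a value in $(t,t+1]$ with probability $O(m^{-1/10})$. By Hoeffding's inequality, it has fewer than $a'$ values above $t+1$ with probability at most $\exp(-\Omega(m^{1/50}))$. If neither happens, Lemma~\ref{lem:group} shows that $v$ is not marked high.

Since $m>\sqrt n$, one of these two events happens with probability $O(n^{-1/20})$. They depend only on the random partition, so they are independent across trials. Hence $\Pr(v\in S^+)=O(n^{-(J+1)/20})=O(n^{-c-2})$. By a union bound, we may assume that $S^+$ has no item of value at most $t$. The next level then has at least $k-|S^-|$ such items, and its result is safe by induction.

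\medskip
This proves the claim, so the result of the first level is safe. Apply the same argument to the reversed order, with the hypothesis that $S$ has at least $|S|-k+1$ items of value at least $t$. It shows that the result is $\infty$ or lies at or after an item of value at least $t-1$. Together these statements show that the result is finite. The round robin has error $2$, so the output has value in $[t-3,t+3]$.
\end{proof}

\section{Lower Bound}

We now prove Theorem~\ref{thm:lb}. The hard instance consists of blocks of equal values and one special item that is better than the rest of its block. The algorithm first has to learn which items share a block, and this gains a factor of about $d$ per batch. After that, the adversary hides the special item in an independent set of the requested comparisons. These two phases correspond to the two branches of \eqref{eq:rho}.

Let $d=d(n,q,r)$, and set
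\[
\varepsilon=\frac1{20r},\qquad\gamma=\frac{\varepsilon}{160},\qquad\theta=\frac{\varepsilon^3}{16}.
\]
Consider an algorithm that makes at most $T$ comparisons. We will give a distribution over values and adversaries, so by averaging we may assume that the algorithm is deterministic.

First suppose that $\gamma d<4/\varepsilon$. Then $d=O(r^2)$, and it suffices to prove $T=\Omega(n)$. Take $R=\{n-1\}$. Give a uniformly random item the value $\tau+2$ and all others the value $0$, and break ties by a fixed order. The run in which every answer follows this order compares at most $2T$ items and places one item last. The algorithm fails unless the special item is among these. So $(2T+1)/n\ge2/3$, and $T\ge n/12$.

From now on $\gamma d\ge4/\varepsilon$. Let $N$, $D$ and $Q$ be the largest powers of two that do not exceed $n$, $\gamma d$ and $\max\{1,2\gamma q\}$, respectively. Then $D\ge2/\varepsilon$ and $\gamma q\le Q\le q$. Define $\xi_0=1$ and $\xi_i=D\xi_{i-1}\max\{1,\xi_{i-1}/Q\}$. Comparing with \eqref{eq:rho}, induction gives $\xi_i\le\gamma\rho_i$ for $i\ge1$. By Lemma~\ref{lem:rho} and $\gamma n\ge\gamma d\ge1$,
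\begin{equation}\label{eq:slack}
\max\{Q,\xi_r\}\le2\gamma n\le\varepsilon N/40 .
\end{equation}

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{The hard instance.}
\begin{itemize}
\item Fix $N$ \emph{main} items. The other $n-N$ items have value $0$.
\item Draw a uniformly random ordering $\pi$ of the main items, and cut it into $Q$ \emph{blocks} of $s=N/Q$ consecutive items. The items of block $b$ have value $2b(\tau+2)$.
\item Draw a main item $x$ uniformly and independently of $\pi$, and raise its value by $\tau+2$.
\item The boundaries are $R=\{n-N+bs-1:1\le b\le Q\}$.
\end{itemize}}}
\end{center}

If $x$ is in block $b$, then in any output with error $\tau$, it is the only item of that block placed after the $b$-th boundary. So for a fixed $\pi$, any given output is correct for at most $Q$ choices of $x$.

\subsection{Proof of Theorem~\ref{thm:lb}}

Assume that $T\le\theta ND$. Since $\theta ND=\Omega(nd/r^4)$, it suffices to show that the algorithm succeeds with probability less than $2/3$.

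Let $j$ be the smaller of $r$ and the least $i\ge1$ with $D^i>Q$. For $0\le i<j$, cut $\pi$ into \emph{$i$-cells} of $N/D^i$ consecutive items. The cells are nested, and each is a union of blocks. In the \emph{reference run}, all answers follow $\pi$, with the non-main items placed first in a fixed order. For $i<j$, a main item is \emph{clean after batch $i$} if there is no batch $i'\le i$ of the reference run in which it is compared with an item of its own $i'$-cell.

Let $A_{j-1}$ be the set of items that are clean after batch $j-1$. Let $e_j$ be the number of pairs in batch $j$ of the reference run that join two items of $A_{j-1}$ from the same block. Both depend only on $\pi$.

\begin{lemma}\label{lem:clean}
We have $\E[N-|A_{j-1}|]\le4\theta N$ and $\E[e_j]\le4\theta N\xi_j/Q$.
\end{lemma}
\begin{proof}
Fix a main item $u$ and a batch $i\le j$. Condition on the relative order of the other items and on the index of the $(i-1)$-cell of $u$. This fixes the $i'$-cells as sets for all $i'<i$, and leaves the rank of $u$ uniform among $N/D^{i-1}$ values.

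Suppose that $u$ is clean after batch $i-1$ for one of these ranks. Then it has been compared only with items outside its $(i-1)$-cell. By induction on the batches, all these ranks give the same requests and answers in the first $i-1$ batches. So $u$ is clean for all of them, and batch $i$ is the same for all of them. For a partner $v$ of $u$ in batch $i$ and any $\ell$, at most $2\ell$ of the ranks put $u$ within distance less than $\ell$ of $v$.

For $i<j$, take $\ell=N/D^i$. Each partner shares the $i$-cell of $u$ with probability at most $2/D$. The number of partners, summed over items and batches, is at most $2T$. So the expected number of items that cease to be clean is at most $4T/D\le4\theta N$. For $i=j$, take $\ell=s$. This gives $\E[e_j]\le4TD^{j-1}/Q\le4\theta ND^j/Q$, and $\xi_j=D^j$.
\end{proof}

\begin{lemma}\label{lem:color}
A graph with $a$ vertices and $e$ edges can be partitioned into independent sets so that, with probability at least $1-2\varepsilon$, the set containing a uniformly random vertex has size at least $\min\{\varepsilon a/2,\ \varepsilon^2a^2/(4e)\}$.
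\end{lemma}
\begin{proof}
At most $\varepsilon a$ vertices have degree above $2e/(\varepsilon a)$; make them singletons. Color the others greedily with at most $\chi=1+2e/(\varepsilon a)$ colors. At most $\varepsilon a$ vertices lie in color classes smaller than $\varepsilon a/\chi$, and $\varepsilon a/\chi$ is at least the stated minimum.
\end{proof}

\paragraph{The adversary.} In the batches before $j$, the adversary follows $\pi$, except that $x$ beats the other items of its block. If $x\notin A_{j-1}$, it continues in this way to the end. If $x\in A_{j-1}$, the exception has not been used, so batch $j$ is the same as in the reference run.

In this case, for each batch $i\ge j$, the adversary forms the graph on $A_{i-1}$ whose edges are the requested pairs that lie within a block. It partitions this graph as in Lemma~\ref{lem:color}, by a fixed rule that ignores $x$, and lets $A_i$ be the set containing $x$. Within a block, items of $A_i$ beat items outside $A_i$. All other answers follow $\pi$.

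These answers are legal, because $A_i$ is independent and so $x$ wins every comparison inside its block. They depend on $x$ only through $A_i$. By induction, given $\pi$ and $A_j,\dots,A_i$, the item $x$ is uniform on $A_i$.

\paragraph{The success probability.} By Lemma~\ref{lem:clean} and Markov's inequality, except with probability $4\theta+8\theta+1/20$ we have
\[
x\in A_{j-1},\qquad|A_{j-1}|\ge N/2,\qquad e_j\le80\,\theta N\xi_j/Q .
\]
Except with a further probability $2\varepsilon r=1/10$, the size bound of Lemma~\ref{lem:color} holds in every batch $i\ge j$. We claim that then
\begin{equation}\label{eq:A}
|A_i|\ge\frac{\varepsilon N}4\min\Big\{1,\frac Q{\xi_i}\Big\}\qquad\text{for } j\le i\le r .
\end{equation}
For $i=j$, the lemma gives $|A_j|\ge\min\{\varepsilon N/4,\ \varepsilon^2NQ/(1280\,\theta\xi_j)\}$, which suffices since $\theta\le\varepsilon/320$. For $i>j$ we have $\xi_{i-1}>Q$, so $\xi_i=D\xi_{i-1}^2/Q\ge D\xi_{i-1}$. Let $a=|A_{i-1}|\ge\varepsilon NQ/(4\xi_{i-1})$. Using $D\ge2/\varepsilon$ and $T\le\theta ND$, we get
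\[
\frac{\varepsilon a}2\ge\frac aD\ge\frac{\varepsilon NQ}{4\xi_i},\qquad\qquad
\frac{\varepsilon^2a^2}{4T}\ge\frac{\varepsilon^4NQ^2}{64\,\theta D\xi_{i-1}^2}=\frac{\varepsilon NQ}{4\xi_i}.
\]
The graph has at most $T$ edges, so \eqref{eq:A} follows.

By \eqref{eq:slack} and \eqref{eq:A}, $|A_r|\ge10Q$. Given $\pi$ and $A_j,\dots,A_r$, the output is fixed and $x$ is uniform on $A_r$. When $|A_r|\ge10Q$, the output is therefore correct with conditional probability at most $1/10$. In total, the algorithm succeeds with probability at most $12\theta+1/20+1/10+1/10<2/3$. This proves Theorem~\ref{thm:lb}. \qed

\end{document}
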